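# A Short Proof of the Risk Bound for Entropy Estimation under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $S$ have an unknown distribution on $[-1,1]^d$ and let $Z$ be an independent isotropic Gaussian of known variance. Goldfeld, Greenewald, Polyanskiy and Wu showed that the plug-in estimate of $h(S+Z)$ from $n$ samples of $S$ has absolute-error risk $O(\mathsf{Polylog}(n)/\sqrt n)$, with explicit constants. Later work removed the logarithms by means of $\chi^2$-divergence or coupling arguments. This note proves the theorem, also without the logarithms, from three elementary facts: the chord slopes of a concave function decrease, averaging $n$ independent copies divides the variance by $n$, and a one-dimensional Gaussian integral has a closed form. The proof needs no truncation, tail bound, divergence, coupling or lower bound on a density.**

## I. Introduction

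Estimating the differential entropy $h(p)\triangleq-\int p\log p$ from independent and identically distributed (i.i.d.) samples is delicate because $t\mapsto t\log t$ has unbounded slope at the origin. Many analyses therefore assume that the density stays away from zero, which rules out every Gaussian mixture.

Motivated by mutual information in noisy deep neural networks, Goldfeld, Greenewald, Polyanskiy and Wu [1] (see also [2]) studied a problem in which such mixtures are unavoidable. One observes i.i.d. samples of $S\sim P$ and estimates $h(S+Z)$, where $Z\sim\mathcal N(0,\sigma^2\mathrm I_d)$ is independent of $S$ and $\sigma$ is known. Their main theorem bounds the risk of the plug-in estimator when $P$ is supported in $[-1,1]^d$. Its proof splits $\mathbb R^d$ into a region that grows with $n$ and the complement of that region. The first part is treated by the $t\log(1/t)$ modulus of continuity and a variational argument, and the second by moment and Chi-squared tail estimates.

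The simplest earlier proofs we know of are due to Goldfeld, Greenewald, Niles-Weed and Polyanskiy [3], who obtained the sharper rate $n^{-1/2}$. For bounded support, they express the expected $\chi^2$-divergence between the smoothed empirical and true distributions through a $\chi^2$ mutual information. They bound the latter using convexity and the formula for the $\chi^2$-divergence between Gaussians. For subgaussian $P$, they use a maximal coupling to reach a weighted total variation distance. Both routes must also convert closeness of distributions into closeness of entropies, which requires control of the logarithm of a mixture density. A different estimator, based on entropic optimal transport and analyzed by chaining, attains the same rate [4].

We return to the pointwise approach of [1], but replace the modulus of continuity by an asymmetric inequality. Rescale the true and estimated densities to functions $u$ and $\hat u$ with values in $(0,1]$. The error in the entropy integrand is then at most $2|\hat u-u|/\sqrt u$, *however small $\hat u$ may be*. The standard deviation of $\hat u$ has a bound containing the factor $\sqrt u$. The two factors cancel, and what remains is an explicit integrable function that does not depend on $P$.

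The rate $n^{-1/2}$ is due to [3], and the separate ingredients are standard. Pointwise variance bounds for $\hat u$ appear in [2], [3], and a variance bound proportional to the mean is used for plug-in entropy estimation in [5, Appendix C.2]. The maximum of the likelihood over its parameter, which serves as our envelope, is familiar from universal coding [6]. Our contribution is to combine these with a chord inequality, so that the other steps of the earlier proofs can be dropped.

*Notations:* Logarithms are natural. The coordinates of $x\in\mathbb R^d$ are $x(1),\dots,x(d)$, and $t_+\triangleq\max\{t,0\}$. Integrals are with respect to Lebesgue measure, over $\mathbb R^d$ unless marked otherwise. The density of $Z$ is $\varphi=Mk$, where

$$M\triangleq(2\pi\sigma^2)^{-d/2},\qquad k(x)\triangleq e^{-\|x\|_2^2/(2\sigma^2)}.$$

The density of $S+Z$ is $(P*\varphi)(x)=\mathbb E\,\varphi(x-S)$.

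## II. Results for the Sample Propagation Estimator

### A. Preliminary Definitions

Write $\mathcal F_d$ for the class of all distributions on $[-1,1]^d$. Given i.i.d. samples $S^n=(S_1,\dots,S_n)$ from $P$, let $\hat P_{S^n}$ be their empirical measure. The plug-in estimator, called the sample propagation (SP) estimator in [1], is

$$\hat h_{\mathsf{SP}}\triangleq h(\hat P_{S^n}*\varphi).$$

Its worst-case risk is

$$\mathcal R_d(n,\sigma)\triangleq\sup_{P\in\mathcal F_d}\mathbb E\big|h(P*\varphi)-\hat h_{\mathsf{SP}}\big|.$$

The minimax risk $\mathcal R_d^\star(n,\sigma)$ is the infimum of the worst-case risk over all estimators, so $\mathcal R_d^\star(n,\sigma)\le\mathcal R_d(n,\sigma)$.

### B. Absolute-Error Risk Bounds

The second assertion below is Theorem 1 of [1], with its original constants. We derive it from the first.

**Theorem 1 (Risk over the Hypercube)** *Let $\sigma>0$ and $d\ge1$. For every $n\ge1$,*

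$$\mathcal R_d(n,\sigma)\le\frac{2B}{\sqrt n},\qquad B\triangleq\left(\sqrt2+\sqrt{\frac{2}{\pi\sigma^2}}\right)^{d}.\tag{1}$$

*Consequently, for each $\epsilon>0$ and all sufficiently large $n$,*

$$\begin{aligned}
\mathcal R_d(n,\sigma)\le{}&\log\left(\frac{n(2+2\sigma\alpha_n)^d}{(\pi\sigma^2)^{d/2}}\right)\frac{(2+2\sigma\alpha_n)^{d/2}}{2(4\pi\sigma^2)^{d/4}}\frac1{\sqrt n}\\
&+\left(c_{\sigma,d}^2+\frac{2c_{\sigma,d}\,d(1+\sigma^2)}{\sigma^2}+\frac{8d(d+2\sigma^4+d\sigma^4)}{\sigma^4}\right)\frac2n,
\end{aligned}\tag{2}$$

*where $\alpha_n\triangleq\sqrt{(2+\epsilon)\log n}$ and $c_{\sigma,d}\triangleq\frac d2\log(2\pi\sigma^2)+\frac d{\sigma^2}$. In particular, $\mathcal R_d(n,\sigma)=O_{\sigma,d}(\mathsf{Polylog}(n)/\sqrt n)$. The same bounds hold for $\mathcal R_d^\star(n,\sigma)$.*

Section III contains the entire proof. Two features deserve mention:

1) The distribution $P$ may be discrete, continuous or mixed. Its support matters only through an upper bound on $k(x-S)$.
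2) The Gaussian form of the noise matters only in evaluating one integral. The argument applies to any bounded positive noise density for which $\sup_{s\in[-1,1]^d}\sqrt{\varphi(x-s)}$ is integrable in $x$.

### C. Dependence on the Noise Level and Sample Size

For small $\sigma$, the constant in (1) has order $\sigma^{-d}$, whereas the leading constant in (2) has order $\sigma^{-d/2}$ up to logarithms. This does not affect Theorem 1, in which $\sigma$ is fixed, but deducing (2) from (1) may require a very large $n$. The following supplement shows that the same argument, with one free parameter, recovers the order $\sigma^{-d/2}$ and gives an explicit range for (2). It is not used in the proof of Theorem 1.

Set

$$V\triangleq\frac{(2+2\sigma\alpha_n)^d}{(4\pi\sigma^2)^{d/2}}=\left(\frac{\sigma^{-1}+\alpha_n}{\sqrt\pi}\right)^d,\qquad W\triangleq2^dV.$$

Both grow polylogarithmically in $n$, and the first term of (2) equals $\frac12\log(nW)\sqrt{V/n}$.

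**Proposition 1 (Finite-Sample Refinements)**

1) *For every $n\ge1$, we have $\mathcal R_d(n,\sigma)\le(2+\log B)\sqrt{B/n}$.*
2) *If $n\ge5$ and $n\ge W(21+\log W)^2$, then (2) holds even with its second term deleted.*

The proof is in Section IV.

**Remark 1 (Size of the Threshold)** *The right-hand side of (2) exceeds $1$ whenever $5\le n\le V$. Up to $2^d$ and a squared logarithm, Part 2 thus asks for no more samples than (2) needs to guarantee an error of one nat.*

## III. Proof of Theorem 1

We bound the expected error of the entropy integrand at each point and then integrate. Let $f(t)\triangleq t\log(e/t)$, with $f(0)\triangleq0$.

**Lemma 1 (Chord Bound)** *For $a\in[0,1]$ and $b\in(0,1]$,*

$$|f(a)-f(b)|\le|a-b|\log\frac eb\le\frac{2|a-b|}{\sqrt b}.\tag{3}$$

*Proof:* Since $f'(t)=\log(1/t)$, the function $f$ is increasing and concave on $[0,1]$. Its chord between $a$ and $b$ therefore has nonnegative slope, and is no steeper than its chord between $0$ and $b$. The latter has slope $\log(e/b)=1+2\log b^{-1/2}$, which is at most $2b^{-1/2}$ because $\log y\le y-1$. ∎

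Fix $P\in\mathcal F_d$. Define the two rescaled densities and their envelope by

$$u(x)\triangleq\mathbb E\,k(x-S),\qquad\hat u(x)\triangleq\frac1n\sum_{i=1}^nk(x-S_i),\qquad w(x)\triangleq\max_{s\in[-1,1]^d}k(x-s).$$

Then $0<u,\hat u\le w\le1$. Since $w(x)=\prod_{j=1}^de^{-(|x(j)|-1)_+^2/(2\sigma^2)}$,

$$M\int\sqrt w=M\left(2+\int_{\mathbb R}e^{-t^2/(4\sigma^2)}dt\right)^d=M\big(2+2\sigma\sqrt\pi\big)^d=B.\tag{4}$$

As $Mu=P*\varphi$ integrates to one, $M\int f(u)=h(P*\varphi)+\log(eM)$. Likewise, $M\int f(\hat u)=\hat h_{\mathsf{SP}}+\log(eM)$. Both integrals are finite by (4), because $0\le f(t)\le2\sqrt t$ on $[0,1]$.

For each $x$, the variable $\hat u(x)$ is an average of $n$ i.i.d. terms that lie in $[0,w(x)]$ and have mean $u(x)$. Hence

$$\mathbb E|\hat u(x)-u(x)|\le\sqrt{\frac{\mathbb E\,k^2(x-S)}n}\le\sqrt{\frac{w(x)u(x)}n}.\tag{5}$$

Tonelli's theorem and (3)–(5) now give

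$$\mathbb E\big|h(P*\varphi)-\hat h_{\mathsf{SP}}\big|\le M\int\mathbb E|f(\hat u)-f(u)|\le M\int\frac2{\sqrt u}\sqrt{\frac{wu}n}=\frac{2B}{\sqrt n},\tag{6}$$

which proves (1).

The first term of (2), multiplied by $\sqrt n$, tends to infinity and so eventually exceeds $2B$. The second term is positive, since $\log\sigma^2\ge-\sigma^{-2}$ gives $c_{\sigma,d}>0$. Thus (1) implies (2), and the remaining assertions follow. ∎

## IV. Proof of Proposition 1

Let $v(x)\triangleq\mathbb E\,k^2(x-S)$, so that $v\le wu\le w^2$. The inequality $\log(e/b)\le2/\sqrt b$ holds for every $b>0$. For any $m\ge1$, it gives

$$\log\frac eu\le\log m+\frac2{\sqrt{mu}}.$$

Repeating (6) with the first inequalities of (3) and (5), we obtain

$$\sqrt n\;\mathbb E\big|h(P*\varphi)-\hat h_{\mathsf{SP}}\big|\le M\int\sqrt v\,\log\frac eu\le(\log m)\,M\int\sqrt v+\frac{2B}{\sqrt m}.\tag{7}$$

*Part 1.* By the Cauchy–Schwarz inequality, $M\int u=1$ and $w\le\sqrt w$,

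$$M\int\sqrt v\le M\int\sqrt{wu}\le\left(M\int w\right)^{1/2}\le\sqrt B.$$

Taking $m=B$ in (7) proves the claim.

*Part 2.* Let $\mathcal Q\triangleq[-1-\sigma\alpha_n,\,1+\sigma\alpha_n]^d$. Since $M\int v=M\int k^2=2^{-d/2}$, the Cauchy–Schwarz inequality gives $M\int_{\mathcal Q}\sqrt v\le\sqrt V$. Outside $\mathcal Q$ we have $w\le e^{-\alpha_n^2/2}\le1/n$, and so $\sqrt v\le w\le\sqrt{w/n}$. By (4),

$$M\int\sqrt v\le\sqrt V+\frac B{\sqrt n}.$$

For $n\ge5$ we have $\alpha_n\ge\sqrt\pi$. This implies $V\ge1$ and

$$B=2^{d/2}\left(\frac{\sigma^{-1}+\sqrt\pi}{\sqrt\pi}\right)^d\le2^{d/2}V=\sqrt{VW}.$$

Taking $m=W$ in (7) and using the hypothesis $\sqrt{n/W}\ge21+\log W$ yields

$$\mathcal R_d(n,\sigma)\le\left(\log W+\sqrt{\frac Wn}\log W+2\right)\sqrt{\frac Vn}\le(\log W+3)\sqrt{\frac Vn}\le\frac12\log(nW)\sqrt{\frac Vn}.$$

The last step holds because $\frac12\log(n/W)\ge\log21>3$. The final expression is the first term of (2). ∎
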